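# Random Unitary Networks Are Universal at a Constant Number of Layers above the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Frozen mixing layers that alternate with trainable diagonal layers are a basic component of unitary and diffractive neural networks. At width $n$, counting parameters shows that $n+1$ phase layers are needed to represent every unitary matrix, and for random mixers $n+1$ layers are known to fail. We prove that the count is nevertheless correct up to an additive constant. With probability $1-e^{-cn}$ over independent Haar mixers, $n+C$ phase layers represent all $n\times n$ unitary matrices exactly, where $C$ does not depend on $n$. Each target is represented at a point where the Fisher information has maximal rank. The proof propagates a whole pool of approximate solutions through the last $O(\log n)$ layers. This lets those layers remove the exceptional targets while still supplying almost all of their degrees of freedom.

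## 1 Introduction

Many neural networks train only a small part of their parameters. Unitary recurrent networks place trainable phases between fixed transforms (Arjovsky et al., 2016), and diffractive networks place them between fixed propagation stages (Lin et al., 2018). Random networks can also be trained through their normalization layers alone (Giannou et al., 2023). A basic question for such models is how much depth is needed to replace one freely trainable weight matrix.

We study this question for the unitary network
$$f=D_LU_{L-1}D_{L-1}\cdots U_1D_1, \tag{1}$$
where the mixers $U_\ell\in\mathrm U(n)$ are frozen and the diagonal unitaries $D_\ell$ are trainable. The network is *universal* if $f$ takes every value in $\mathrm U(n)$. It has at most $L(n-1)+1$ effective parameters, so universality requires $L\ge n+1$.

Experiments fit sampled targets at about this depth (Saygin et al., 2020; Zelaya et al., 2024). However, Álvarez-Vizoso and Barral (2025) showed that with independent Haar mixers, $n+1$ layers almost surely miss the identity. They point to the resulting gap between fitting sampled targets and guaranteeing all targets near the minimum depth. The difficulty is that the target may depend on the frozen weights.

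Our main finding is that $n+C$ layers are universal with high probability, for an absolute constant $C$ (Theorem 4.1). Hence the least universal depth lies between $n+2$ and $n+C$.

The analysis has three steps. First, a Fourier estimate shows that $n-O(\log n)$ layers already approximate most targets to exponential accuracy. Second, two more layers turn single approximate solutions into pools, whose members have very different degenerate directions. Third, each further layer roughly squares the measure of the exceptional targets, and also raises the effective rank of the Fisher information by nearly $n$. Squaring alone would cost about $\log n$ layers beyond the parameter count. The pools allow the squaring to take place inside layers that the count requires anyway.

### 1.1 Related Works

**Layered Unitary Networks.** Wisdom et al. (2016) used dimension counting to expose the limited capacity of structured unitary recurrent networks. Meshes of two-mode couplers are universal by construction (Clements et al., 2016), but need specially designed sparse mixers. For Fourier mixers and even $n$, explicit factorizations use $6n+1$ phase layers (López Pastor et al., 2021) and $2n+5$ phase layers (Girouard and Quesada, 2026). Group-generation results cover general dense mixers, without a depth near the parameter count (Borevich and Krupetskii, 1981).

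**Training Only Diagonal Layers.** Giannou et al. (2023) reconstruct real networks from an optimal order of normalization parameters. Their constructions use wider layers or skip connections, neither of which is available in (1).

**Techniques.** The layerwise recursion for the dual Fisher information is the analogue of the one in Hayase and Karakida (2021). The Fourier estimate follows the method of Diaconis and Shahshahani (1981). Squaring an uncovered set with a random translate goes back to Rogers (1959). The determinant potential is standard in linear bandits (Dani et al., 2008).

## 2 Preliminaries

### 2.1 Settings

**Notation.** Throughout, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change between occurrences. Let $\mathbb T$ be the group of diagonal unitaries. We write $|S|$ for Haar probability measure on $\mathrm U(n)$ and on powers of $\mathbb T$.

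Let $\mathcal H$ be the real space of Hermitian $n\times n$ matrices, and let $\|\cdot\|$ be the Frobenius norm. We write $\Pi_A$ for the projection onto a subspace $A\subset\mathcal H$, and $\mathrm{Ad}(g)X=gXg^*$. The $k$-th largest singular value of $Z$ is $s_k(Z)$, and its compression to $E\subset\mathbb C^n$ is $Z|_E$.

We use two covering facts, for $0<\zeta\le1$.

* **(N1)** A ball of radius $\zeta$ in $\mathrm U(n)$ has measure at least $(\zeta/3\sqrt n)^{2n^2}$, by the volume bound for packings in $\mathbb R^{2n^2}$.
* **(N2)** The Hermitian matrices $\alpha I+Y$ with $|\alpha|,\|Y\|_{\rm op}\le2$ and $\operatorname{rank}Y\le r$ are covered by $(n^C/\zeta)^{(2n+1)r+1}$ balls of radius $\zeta$. To see this, discretize $\alpha$ and $r$ eigenpairs.

**Network Architecture.** Let $V_1,V_2,\dots$ be independent Haar unitaries. Then the $U_\ell=V_{\ell+1}^*V_\ell$ are independent Haar mixers. Put $t_\ell=V_\ell D_\ell V_\ell^*$. A *setting* is a tuple $t=(t_1,\dots,t_L)$, and its output is
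$$\Phi(t)=t_L\cdots t_1=V_LfV_1^*.$$
Thus (1) is universal exactly when $\Phi$ is onto.

**Dual Fisher Information Matrix.** Let $\theta$ be the vector of all phases. Define $\mathcal J:\mathbb R^{nL}\to\mathcal H$ by $d\Phi\,\Phi^{-1}=\mathrm i\,\mathcal J\,d\theta$. For Gaussian regression with isotropic inputs, the Fisher information matrix is a multiple of $\mathcal J^*\mathcal J$. We work with its dual $H=\mathcal J\mathcal J^*$.

Let $P_\ell$ be the projection of $\mathcal H$ onto the span of the orthonormal matrices $vv^*$, where $v$ runs over the columns of $V_\ell$. The chain rule gives $H_0=0$ and
$$H_\ell=\mathrm{Ad}(t_\ell)\,(H_{\ell-1}+P_\ell)\,\mathrm{Ad}(t_\ell)^*. \tag{2}$$
For fixed phases, $H_\ell$ is distributed as a sum of $\ell$ independent copies of $P_1$. Indeed, the $k$-th summand is $P_k$ rotated by a matrix that depends only on later layers.

**Scales.** We fix
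$$J=\lceil3\log_2n\rceil,\quad \gamma=10^{-6},\quad \varepsilon=e^{-\gamma n},\quad \delta=\varepsilon^4,\quad \rho=e^{-n^{1/4}},$$
and $\eta_i=\varepsilon^{1/(100i^2)}$ for $1\le i\le J$. Note that $\eta_i\le e^{-\sqrt n}$.

### 2.2 Anti-Concentration

Write $\|X\|_0$ for the norm of the traceless part of $X$.

**Lemma 2.1.** *Let $X$ be a nonscalar Hermitian $m\times m$ matrix, and let $V\in\mathrm U(m)$ be Haar. The diagonal of $VXV^*$ has a density on the hyperplane of vectors with sum $\operatorname{tr}X$. The supremum of this density lies between $(cm/\|X\|_0)^{m-1}$ and $(Cm/\|X\|_0)^{m-1}$. Each diagonal entry has variance $\|X\|_0^2/(m(m+1))$.*

*Proof.* By Schur's lemma, the covariance on the hyperplane is $\|X\|_0^2I/(m^2-1)$. This gives the variance. It also gives the lower bound, since half of the mass lies within $\sqrt{2(m-1)}$ standard deviations of the mean.

If $X$ has simple spectrum, the eigenvalues of the leading principal submatrices of $VXV^*$ are jointly uniform on a convex polytope (Baryshnikov, 2001). The diagonal is an affine image of them, so its law is log-concave. Taking limits extends this to all $X$. Finally, a log-concave density on $\mathbb R^d$ with identity covariance is at most $C^d$. This is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities (Ball, 1988; Klartag, 2006). ∎

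The next lemma says that high rank survives a random compression.

**Lemma 2.2.** *Let $\eta\le e^{-\sqrt n}$, and let $Z\in\mathcal H$ satisfy $s_{16k}(Z)\ge\eta$. Let $E$ be a uniformly random subspace of a fixed dimension at least $20k$. Then $s_k(Z|_E)\ge\eta^9$ with probability at least $1-\eta^{k^2}$.*

*Proof.* All Gaussian matrices below have operator norm at most $1/\eta$, except with probability $Cn^2e^{-1/(n\eta)^2}\le\eta^{2k^2}$.

Let $G$ be a $4s\times4s$ standard complex Gaussian matrix. The distances from its columns to the spans of their predecessors are independent. Each of the first $3s$ distances is at most $\eta$ with probability at most $\eta^{2s}$. Hence at least $2s$ distances exceed $\eta$, except with probability $2^{3s}\eta^{2s^2}$. In that case the top $2s$ singular values have product at least $\eta^{2s}$, and
$$s_s(G)\ge\eta^2/\|G\|_{\rm op}\ge\eta^3.$$

Realize $E$ as a span of independent Gaussian vectors. Let $G_1$ contain the first $16k$ of them and $G_2$ the next $4k$. Apply the preceding bound on the top singular spaces of $Z$, and then on those of $ZG_1$. This gives $s_{4k}(ZG_1)\ge\eta^4$ and $s_k(G_2^*ZG_1)\ge\eta^7$. Dividing by $\|G_1\|_{\rm op}\|G_2\|_{\rm op}$ proves the bound, and the failure probabilities sum to at most $\eta^{k^2}$. ∎

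The last lemma converts high rank of *differences* into a small failure probability.

**Lemma 2.3.** *Let $X,X'$ be independent copies of a random Hermitian operator on $E\subset\mathbb C^n$, with $\mathbb P(s_k(X-X')<\zeta)\le p$. Let $v$ be an independent uniform unit vector in $E$. For every $\sigma>0$,*
$$\mathbb P_v\Big[\mathbb P_X(|v^*Xv|\ge\sigma)<\tfrac13\Big]\le32\big(p+(4n\sigma/\zeta)^k\big).$$

*Proof.* Write a standard complex Gaussian vector in $E$ as $g=\|g\|v$, and put $F(g)=\mathbb E_X\exp(\mathrm i\,g^*Xg/(4n\sigma))$. The event $\|g\|^2\le2n$ is independent of $v$ and has probability at least $1/2$. If it occurs together with the event in the statement, then $\operatorname{Re}F\ge\frac23\cos\frac12-\frac13\ge\frac14$.

For Hermitian $Z$ we have $|\mathbb Ee^{\mathrm ig^*Zg}|=\prod_a(1+s_a(Z)^2)^{-1/2}$. Therefore $\mathbb E|F|^2\le p+(4n\sigma/\zeta)^k$, and Markov's inequality finishes the proof. ∎

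## 3 Propagation of Approximate Solutions

### 3.1 The Core

We begin with a block of $n-J$ layers, called the *core*. A unit matrix $X\in\mathcal H$ is *spread* if its $\lceil n/8\rceil$-th largest and $\lceil n/8\rceil$-th smallest eigenvalues differ by at least $\rho$.

**Proposition 3.1.** *There are an absolute integer $K_0$ and a set $S_*\subset\mathrm U(n)$, determined by the core, with $\mathbb E|S_*^c|\le e^{-n/21}$ and the following property. For $h\in S_*$ one can measurably choose a core setting $t(h)$ and a subspace $A(h)\subset\mathcal H$ such that:*

1. *$\|\Phi(t(h))-h\|\le\delta$ and $H(t(h))\succeq\varepsilon(I-\Pi_{A(h)})$;*
2. *$\dim A(h)\le(J+K_0)n$;*
3. *every unit element of $A(h)$ is spread.*

We defer the proof to Appendix A. The space $A(h)$ contains the directions in which the core can hardly move its output. Later layers have to supply them.

### 3.2 Pools of Solutions

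Put $k_0=\lfloor n/1000\rfloor$. Two subspaces $A,A'\subset\mathcal H$ are *$\eta$-close* if $s_{k_0}(X-X')\le\eta$ for some unit $X\in A$ and unit $X'\in A'$.

**Definition 3.2.** A *pool of age $\ell$* at $x\in\mathrm U(n)$ is a measurable set of labels $\Omega\subset\mathbb T^2$, together with a measurable assignment $\tau\mapsto(t_\tau,A_\tau,Q_\tau)$. Here $t_\tau$ is a setting of $n-J+2+\ell$ layers, $A_\tau$ is a subspace of $\mathcal H$, and $Q_\tau$ is an operator on $\mathcal H$. We require:

* **(a)** $\|\Phi(t_\tau)-x\|\le\delta$, $\ \dim A_\tau\le(J+K_0)n$, $\ 0\preceq Q_\tau\preceq\ell I$, and $H(t_\tau)\succeq\varepsilon(I-\Pi_{A_\tau})+Q_\tau$.
* **(b)** $|\Omega|\ge4^{-\ell n}/2$.
* **(c)** For each $i\le J$, the pairs $(\tau,\tau')\in\Omega^2$ for which $A_\tau,A_{\tau'}$ are $\eta_i$-close have measure at most $\eta_i^{n/2000}$.

To create pools, we use the fact that a random rotation separates two subspaces.

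**Lemma 3.3.** *Let $A,A'$ have dimension at most $(J+K_0)n$, and let every unit element of $A$ be spread. If $\eta\le e^{-\sqrt n}$ and $R$ is Haar, then $\mathrm{Ad}(R)A$ and $A'$ are $\eta$-close with probability at most $\eta^{n^2/300}$.*

*Proof.* Take $\eta$-nets of the two unit spheres, and use (N2) with rank $k_0$. Closeness implies $\|RXR^*-Y\|\le n\eta$ for one of at most $\eta^{-(1/500+o(1))n^2}$ fixed pairs $(X,Y)$, with $X$ spread.

Fix such a pair, and fix a solution $R_0$ if one exists. For any other solution $R$, the matrix $R_0^*R$ commutes with $X$ up to an error $2n\eta$. In an eigenbasis of $X$, an off-diagonal corner of $R_0^*R$ of size $\lceil n/8\rceil$ therefore has norm at most $\zeta=2n\eta/\rho=\eta^{1-o(1)}$.

Reveal, one at a time, $r=\lfloor n/16\rfloor$ columns that meet this corner. Each is uniform on the unit sphere orthogonal to its predecessors. That orthogonal complement meets the span of the corner's row coordinates in dimension at least $r$. The projection of the column onto an $r$-dimensional subspace of this intersection has density at most $(n/\pi)^r$. So the corner is small with probability at most $(n\zeta^2)^{r^2}=\eta^{(1/128-o(1))n^2}$. A union bound concludes the proof. ∎

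**Proposition 3.4.** *Add one independent layer before the core and one after it. Then there is a set $S_0$ with $\mathbb E|S_0^c|\le e^{-n/25}$, each point of which carries a pool of age $0$.*

*Proof.* Condition on the core. A label $\tau\in\mathbb T^2$ specifies the phases of the two new layers. Let $a_\tau$ be the resulting input factor and $b_\tau$ the output factor. For $x\in\mathrm U(n)$, put
$$h_\tau=b_\tau^{-1}xa_\tau^{-1},\qquad\Omega=\{\tau:h_\tau\in S_*\},$$
$$t_\tau=(a_\tau,t(h_\tau),b_\tau),\qquad A_\tau=\mathrm{Ad}(b_\tau)A(h_\tau),\qquad Q_\tau=0.$$
Property (a) follows from (2). By Markov's inequality, (b) fails on a set of $x$ of measure at most $2|S_*^c|$.

For (c), choose $x,\tau,\tau'$ and the two new layers independently at random. Put $R=b_{\tau'}^{-1}b_\tau$ and $R'=a_\tau a_{\tau'}^{-1}$. Then $h_\tau,R,R'$ are independent, $h_\tau$ is Haar, and $h_{\tau'}=Rh_\tau R'$. We need to bound the probability that $h_\tau,h_{\tau'}\in S_*$ and that $\mathrm{Ad}(R)A(h_\tau)$ and $A(h_{\tau'})$ are $\eta_i$-close. If $R,R'$ were Haar, then $h_\tau,h_{\tau'},R$ would be independent, and Lemma 3.3 would give the bound $\eta_i^{n^2/300}$.

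By Weyl's integration formula, $R$ and $R'$ actually have Haar density $\kappa=n!/|\Delta|^2$, where $\Delta$ is the Vandermonde determinant of the eigenvalues. For independent uniform $z_a$ on the unit circle, Hölder's inequality with $n$ factors gives
$$\int\kappa^{1+\frac1{2n}}=(n!)^{\frac1{2n}}\,\mathbb E\prod_a\prod_{b\ne a}|z_a-z_b|^{-\frac1{2n}}\le\sqrt n\,\big(\mathbb E|1-z_1|^{-1/2}\big)^{n-1}\le C^n.$$
By Hölder's inequality again, the true probability is at most
$$C^n\eta_i^{n^2/(300(2n+1))}\le\eta_i^{n/700}.$$
Thus (c) fails on a set of expected measure at most $\sum_i\eta_i^{n/700-n/2000}\le e^{-n}$. ∎

### 3.3 The Recursive Step

Let $\Gamma_\tau$ be the compression of $Q_\tau$ to $A_\tau$. A label is *complete* if $\Gamma_\tau\succeq\varepsilon I$ on $A_\tau$; this includes the case $A_\tau=0$. Its *score* is $\log\det(I+\Gamma_\tau/\varepsilon)$.

**Proposition 3.5.** *Fix a pool of age at most $2J$ and an index $i\le J$. Let $P$ be the projection of a new independent layer, and replace each $Q_\tau$ by $Q_\tau+P$. Except with probability*
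$$p_i=\exp(-cn^3/i^6),$$
*there is $\Omega'\subset\Omega$ with $|\Omega'|\ge4^{-n}|\Omega|$ in which every label is complete or has gained a score of at least $\gamma n^2(1-\frac3{4i^2})$. If all labels were already complete, the exceptional probability is zero.*

*Proof.* The last assertion is immediate. For the rest, put
$$\eta=\eta_i,\qquad\sigma=\eta^{12},\qquad m=\lfloor n/(4i^2)\rfloor,\qquad k=\lfloor m/10^4\rfloor.$$
Then $16k\le k_0$ and $cn/\log^2n\le k\le n/40000$.

*The procedure.* Reveal the columns $v_1,\dots,v_n$ of the new layer in order. After revealing $v_a$, add the projection onto $v_av_a^*$ to every $Q_\tau$. These projections sum to $P$.

Before revealing $v_a$, for $a\le n-m$, measurably choose for each incomplete label a unit eigenvector $X_\tau\in A_\tau$ of the current $\Gamma_\tau$ with eigenvalue below $\varepsilon$. Consider the current labels that are complete or satisfy $|v_a^*X_\tau v_a|\ge\sigma$. If they carry at least a quarter of the current measure, call the column a *hit* and keep only these labels. Otherwise call it a *miss* and keep all current labels. Let $\Omega'$ be the final set. Clearly $|\Omega'|\ge4^{-n}|\Omega|$.

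*The gain.* A label of $\Omega'$ that ends incomplete was incomplete throughout. Put $w=\Pi_{A_\tau}(v_av_a^*)$. By the matrix determinant lemma, each hit raises its score by
$$\log\big(1+\langle w,(\varepsilon+\Gamma_\tau)^{-1}w\rangle\big)\ge\log\frac{\sigma^2}{2\varepsilon}\ge\gamma n\Big(1-\frac1{4i^2}\Big).$$
The other columns do not lower the score. If there are fewer than $m$ misses, then there are at least $n(1-\frac1{2i^2})$ hits, and the claimed gain follows.

*Separation after compression.* Call $E\subset\mathbb C^n$ *admissible* if, outside a set of pairs in $\Omega^2$ of measure $2\eta^{n/2000}$,
$$s_k\big((X-X')|_E\big)\ge\eta^{10}\quad\text{for all unit }X\in A_\tau,\ X'\in A_{\tau'}. \tag{3}$$
Any subspace containing an admissible subspace is admissible.

Let $E_*$ be the span of the last $m$ columns, and fix a pair that is not $\eta$-close. Take $\eta^{10}$-nets of its two unit spheres. They contain at most $\eta^{-Cn\log n}\le\eta^{-k^2/2}$ pairs of points. By Lemma 2.2, this pair violates (3) for $E_*$ with probability at most $\eta^{k^2/2}$. By Markov's inequality, the violating pairs that are not $\eta$-close have measure at most $\eta^{k^2/4}$, except with probability $\eta^{k^2/4}$. Together with (c), this makes $E_*$ admissible.

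*The number of misses.* Given its predecessors, $v_a$ is uniform on the sphere of $E_a=\{v_1,\dots,v_{a-1}\}^\perp$. Suppose that $E_a$ is admissible. A miss is possible only if the incomplete labels carry more than three quarters of the current measure. In that case their measure is at least $e^{-Cn\log n}$, by (b), and a miss forces fewer than a third of them to satisfy $|v_a^*X_\tau v_a|\ge\sigma$.

Apply Lemma 2.3 to $X_\tau|_{E_a}$, with $\tau$ uniform among the current incomplete labels. The conditional probability of a miss is at most
$$32\big(e^{Cn\log n}\eta^{n/2000}+(4n\eta^2)^k\big)\le\eta^k.$$
So the probability of $m$ misses at columns with admissible $E_a$ is at most $2^n\eta^{km}$. Since $E_a\supset E_*$ for $a\le n-m$, the total failure probability is at most
$$\eta^{k^2/4}+2^n\eta^{km}\le\exp(-cn^3/i^6).\qquad∎$$

## 4 Analysis of the Exceptional Targets

### 4.1 Universality at Depth $n+C$

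We first explain how the pieces fit together. We add $J$ layers, using Proposition 3.5 with $i=J,J-1,\dots,1$. The layer with index $i$ wastes only $O(n/i^2)$ directions, and this waste is summable. Its failure probability is larger when $i$ is large, but it is followed by $i-1$ squarings, and $2^{i-1}/i^6$ is bounded below. After these layers, both the missing rank and the remaining exceptional set can be removed by a constant number of layers.

**Theorem 4.1.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$ and $L\ge n+C$, and let the mixers in (1) be independent Haar unitaries. With probability at least $1-e^{-n/200}$, every matrix in $\mathrm U(n)$ equals $f$ for some phases at which the Fisher information has rank $n^2$.*

*Proof.* Put $K_1=4(K_0+4)$, and let $K_2$ be an absolute integer chosen below. Start from Proposition 3.4 and add $J+K_1+K_2\le2J$ layers. At the $\ell$-th added layer, use the index $i_\ell=\max(J+1-\ell,1)$.

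*The recursion for the exceptional set.* Suppose that each point of $S_{\ell-1}$ carries a pool of age $\ell-1$. Let $V$ be the Haar matrix of the next layer. Let $S'\subset S_{\ell-1}$ consist of the points at which the procedure of Proposition 3.5 succeeds. Independently draw $D\in\mathbb T$ from the eigenvalue law of a Haar unitary. Then $W=VDV^*$ is Haar, and it is an allowed value of the new layer. Define
$$S_\ell=S'\cup WS'.$$

At $x\in S'$, extend the surviving settings by the identity. At the other points $Wx$, extend the surviving settings of $x$ by $W$, and transport $A_\tau$ and the updated $Q_\tau$ by $\mathrm{Ad}(W)$. By (2), both constructions give pools of age $\ell$. The transport preserves closeness, completeness and scores.

Put $\beta_\ell=|S_\ell^c|$. Conditional on the past, $|S_{\ell-1}^c\cap WS_{\ell-1}^c|$ has mean $\beta_{\ell-1}^2$, and $|S_{\ell-1}\setminus S'|$ has mean at most $p_{i_\ell}$. Therefore
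$$\mathbb E[\beta_\ell\mid\text{past}]\le\beta_{\ell-1}^2+2p_{i_\ell}. \tag{4}$$

*All labels become complete.* An incomplete label of age $J+K_1$ would have score at least
$$\gamma n^2(J-2+K_1/4)=\gamma n^2(J+K_0+2).$$
By (a), however, its score is at most
$$(J+K_0)n\log(n/\varepsilon)\le\gamma n^2(J+K_0+1).$$
So all labels of this age are complete. In the last $K_2$ steps, the term $2p_{i_\ell}$ disappears from (4).

*The exceptional set contains no $\delta$-ball.* Put $B=e^{n/100}$. By Markov's inequality, with probability at least $1-(2J+1)/B\ge1-e^{-n/200}$, we have $\beta_0\le Be^{-n/25}$ and every $\beta_\ell$ is at most $B$ times its bound in (4).

On this event, put $y_\ell=-\log(2B\beta_\ell)$. Then $y_0\ge1$, and for an absolute $c_1>0$,
$$y_\ell\ge\min\big(2y_{\ell-1},\ c_1n^3/i_\ell^6\big).$$
It follows that
$$y_{J+K_1}\ge\min\Big(2^J,\ \min_{i\ge1}2^{i-1}c_1n^3/i^6\Big)\ge c_2n^3$$
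for an absolute $c_2>0$. Each remaining step at least doubles $y_\ell$. Choose $K_2$ with $2^{K_2}c_2\ge1$. The final exceptional set then has measure below $e^{-n^3}$, so by (N1) it contains no ball of radius $\delta$. Hence every target $g$ is within $2\delta$ of $\Phi(t_\tau)$ for some complete label $\tau$.

*Exact correction.* Fix this label and omit it from the notation. Write $Z=X+Y$ with $X\in A$ and $Y\perp A$, and put $q=\langle Z,HZ\rangle$. Property (a) and completeness give
$$\|Y\|^2\le q/\varepsilon,\qquad\varepsilon\|X\|^2\le\langle X,QX\rangle\le2q+2n\|Y\|^2.$$
Thus $H\succeq\frac{\varepsilon^2}{5n}I\succeq\varepsilon^3I$.

Write $g=e^{\mathrm iZ_0}\Phi(t)$ with $\|Z_0\|\le\pi\delta$, and solve $\dot\theta=\mathcal J^*H^{-1}Z_0$ for unit time. While $H\succeq\varepsilon^3I/4$, the speed is at most $2\pi\varepsilon^{5/2}$. The map $\theta\mapsto\mathcal J$ is $n^C$-Lipschitz, so $\mathcal J$ changes by $o(\varepsilon^{3/2})$ and this lower bound on $H$ persists. Along the solution, the output at time $s$ is $e^{\mathrm isZ_0}\Phi(t)$. It reaches $g$ at time $1$, where $H$ is invertible.

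We have used $n+2+K_1+K_2$ layers. Any further layers can be set to the identity. ∎

### 4.2 Emulating Trainable Weights

Since Theorem 4.1 holds for all targets at once, one draw of the mixers can serve every layer of a larger model.

**Corollary 4.2.** *On the event of Theorem 4.1, every feed-forward or recurrent network with weights in $\mathrm U(n)$ is reproduced exactly using the same frozen mixers and $n^2+O(n)$ trainable phases per weight matrix. Arbitrary complex $n\times n$ weights are reproduced with $2n^2+O(n)$ real parameters each, if one nonnegative diagonal layer per weight is allowed.*

*Proof.* Replace each unitary weight by (1), keeping the biases and activations. For a general weight, do this for both unitary factors of its singular value decomposition. ∎

## 5 Conclusion

We have determined the universal depth of unitary networks with independent Haar mixers up to an additive constant. Guaranteeing every target, including targets chosen after seeing the mixers, costs only a bounded number of layers beyond the parameter count.

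The result has three limitations. The constants $C$ and $n_0$ given by the proof are large, and we do not decide whether exactly $n+2$ layers suffice. The proof uses independent mixers, so it does not cover one mixer repeated throughout (1). Finally, it proves that suitable phases exist, without giving an efficient way to find them.

## Appendix A. Proof for the Core

We prove Proposition 3.1. For a core setting, let $A$ be the span of the eigenvectors of $H$ with eigenvalue below $\varepsilon$. Then $H\succeq\varepsilon(I-\Pi_A)$. The identity matrix is an eigenvector of $H$ with eigenvalue $n-J$, so $A$ consists of traceless matrices. Call the setting *good* if $A$ satisfies items 2 and 3 of the proposition. We first show that any fixed phases give a good setting with probability at least $1-2e^{-n^2}$.

**Dimension.** Work on the traceless matrices, of dimension $N=n^2-1$. Add $J+K_0$ independent copies of $P_1$ to $H$, and call the sum $\widetilde H$. If $\dim A>(J+K_0)n$, then $A$ meets the kernel of the added terms, so $\lambda_{\min}(\widetilde H)<\varepsilon$.

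Put $p=(K_0-1)(n-1)-1$, so that $(n+K_0)(n-1)=N+p+1$. Lemma 2.1 and independence give
$$\mathbb Ee^{-\langle X,\widetilde HX\rangle/2}\le\min\big(1,(Cn/\|X\|)^{N+p+1}\big).$$
The unit sphere of $\mathbb R^N$ has area at most $(C/n)^N$. Integrating in polar coordinates, we obtain
$$\mathbb E\int\|X\|^pe^{-\langle X,\widetilde HX\rangle/2}\,dX\le C^N(Cn)^p.$$

On the other hand, the integral is at least $(2\pi)^{N/2}(\det\widetilde H)^{-1/2}\lambda_{\min}(\widetilde H)^{-p/2}$ for $p\ge2$. Also $\det\widetilde H\le(\operatorname{tr}\widetilde H/N)^N\le2^N$. Hence, for fixed $K_0$ and large $n$,
$$\mathbb P\big(\lambda_{\min}(\widetilde H)<\varepsilon\big)\le C^{n^2}e^{-\gamma np/2},$$
where $C$ is independent of $K_0$. A sufficiently large absolute $K_0$ makes this at most $e^{-n^2}$.

**Spread.** A unit matrix that is not spread lies within $\sqrt n\rho$ of a scalar matrix plus a matrix of rank at most $n/4$. By (N2), the traceless unit matrices that are not spread have an $n\rho$-net, chosen among themselves, of size at most $\rho^{-0.6n^2}$.

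If $A$ contains such a matrix, then some net point $X$ satisfies $\langle X,HX\rangle^{1/2}\le n^2\rho$. Each of the $n-J$ independent projections of $X$ then has norm at most $n^2\rho$. By Lemma 2.1, this has probability at most $(Cn^3\rho)^{(n-1)(n-J)}\le\rho^{0.9n^2}$. The union bound is below $e^{-n^2}$.

**Covering.** Let $S_*$ be the open $\delta$-neighborhood of the outputs of the good settings. To choose $t(h)$ measurably, take the first suitable member of a countable dense set of good settings.

Put $q=\lceil\delta^{-3}\rceil$, and let $\varphi$ be the probability density on $\mathrm U(n)$ proportional to $|n+\operatorname{tr}g|^{2q}$. We have
$$\Big(1-\frac{\|g-I\|^2}{4n}\Big)^2\le\frac{|n+\operatorname{tr}g|^2}{4n^2}\le1-\frac{\|g-I\|^2}{4n}.$$
Compare with the ball of radius $\delta^2$ and use (N1). The mass of $\varphi$ on $\{\|g-I\|\ge\delta\}$ is at most $e^{Cn^3-1/(4n\delta)}\le e^{-n}$.

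Let $\mu$ be the law of the core's output under uniform phases. Multiplying a good output by an element of the open $\delta$-ball around $I$ gives a point of $S_*$. Consequently,
$$\mathbb E|S_*^c|\le\mathbb E\|\varphi*\mu-1\|_{L^2}+2e^{-n^2}+e^{-n}. \tag{5}$$

The irreducible representations of $\mathrm U(n)$ are indexed by nonincreasing integer vectors $\lambda$. Let $d_\lambda$ be the dimension, and let $M_\lambda$ be the largest weight multiplicity divided by $d_\lambda$.

In the representation $\lambda$, averaging one layer over its phases gives a Haar conjugate of the projection onto the zero-weight space. This projection vanishes unless $\sum_a\lambda_a=0$. By Schur's lemma, its mean is a scalar at most $M_\lambda$. Averaging the layers one at a time gives $\mathbb E\|\widehat\mu(\lambda)\|^2\le d_\lambda M_\lambda^{n-J}$.

The Fourier coefficients of $\varphi$ have operator norm at most one, and they vanish when $\|\lambda\|_\infty>q$. By Plancherel's formula and Lemma B.2 below,
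$$\mathbb E\|\varphi*\mu-1\|_{L^2}^2\le\sum_{\substack{\lambda\ne0,\ \sum_a\lambda_a=0\\ \|\lambda\|_\infty\le q}}d_\lambda^2M_\lambda^{n-J}\le2e^{-n/10}. \tag{6}$$
Together with (5), this proves Proposition 3.1. ∎

## Appendix B. Weight Multiplicities

We use Weyl's dimension formula
$$d_\lambda=\prod_{i<j}\Big(1+\frac{\lambda_i-\lambda_j}{j-i}\Big).$$
For nonzero $\lambda$ with sum zero, put
$$a=\lfloor n/200\rfloor,\quad b=\lfloor a/2\rfloor,\quad R=\lambda_1-\lambda_n,\quad r=\lambda_{a+1}-\lambda_{n-a},\quad u=\|\lambda\|/\sqrt n.$$

**Lemma B.1.** *The following bounds hold, the last one when $r>0$:*
$$M_\lambda\le(1+R/n)^{-n/2}, \tag{7}$$
$$M_\lambda\le(Cn/u)^{n-1}, \tag{8}$$
$$M_\lambda\le(1+cr)^{-b/2},\qquad M_\lambda\le n^{-b/2}(Cn/r)^{n-1}. \tag{9}$$

*Proof.* After shifting $\lambda$ to a partition, weight multiplicities count semistandard tableaux with a given content. Such a tableau is determined by its rows below the first, whose entries lie in $\{2,\dots,n\}$. Hence
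$$M_\lambda\le\frac{d_{(\lambda_2,\dots,\lambda_n)}}{d_\lambda}\le\prod_{j=1}^n\Big(1+\frac{\lambda_1-\lambda_j}n\Big)^{-1}.$$
Multiplying this by the same bound for the dual representation gives (7).

Next let $\nu$ be a highest weight of $\mathrm U(m)$, and put $\omega_j=(m+1)/2-j$. Identify vectors with diagonal matrices. Let $w$ be a random weight of $\nu$, drawn in proportion to multiplicity. For distinct $x_j$ and Haar $V$, the formula of Harish-Chandra (1957) states that
$$\mathbb Ee^{\mathrm i\operatorname{tr}(\theta VxV^*)}=c_m\frac{\det(e^{\mathrm i\theta_ix_j})}{\Delta(\theta)\Delta(x)},$$
where $c_m$ depends only on $m$. By Weyl's character formula, the ratio of its values at $x=\nu+\omega$ and $x=\omega$ is the characteristic function of $w$. We obtain the classical identity
$$\operatorname{diag}\big(V(\nu+\omega)V^*\big)\overset d=w+\operatorname{diag}(V\omega V^*),$$
with independent terms on the right. Compare the suprema of the densities, and the variances, using Lemma 2.1. Since $2\langle\nu,\omega\rangle=\sum_{i<j}(\nu_i-\nu_j)\ge0$, we get
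$$M_\nu\le\Big(\frac{Cm^{3/2}}{\|\nu\|_0}\Big)^{m-1},\qquad\operatorname{Var}w_m=\frac{\|\nu\|_0^2+\sum_{i<j}(\nu_i-\nu_j)}{m(m+1)}. \tag{10}$$
This proves (8).

We now show that the law of $w_m$ is log-concave. The argument is a discrete form of the sign-change argument for splines (Curry and Schoenberg, 1966). Let $\chi(z)=\sum_s\chi_sz^s=\mathbb Ez^{w_m}$. Expanding Weyl's character formula along one row gives
$$(z-1)^{m-1}\chi(z)=\sum_{j=1}^m(-1)^{j-1}\alpha_jz^{\nu_j+m-j},\qquad\alpha_j>0.$$
For $y>0$, multiplying the right side by $z-y$ gives exactly $m$ sign changes in the coefficients. By the lemma behind Descartes' rule, multiplication by $z-1$ adds at least one sign change. Thus $\chi_{s-1}-y\chi_s$ changes sign at most once, for every $y>0$. It follows that $(\chi_s)$ has no internal zeros and that $\chi_{s-1}/\chi_s$ is nondecreasing, as required.

Every atom of a log-concave law on $\mathbb Z$ is at most $(1+\operatorname{Var})^{-1/2}$ (Aravinda, 2024). The branching rule from $\mathrm U(m)$ to $\mathrm U(m-1)$ therefore gives
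$$M_\nu\le(1+\operatorname{Var}w_m)^{-1/2}\max_{\nu'\text{ interlacing }\nu}M_{\nu'}.$$
Apply this $b$ times, starting from $\lambda$. Every vector $\nu$ that occurs has at least $a/2$ entries at or above $\lambda_{a+1}$, and at least $a/2$ entries at or below $\lambda_{n-a}$. Hence $\|\nu\|_0^2\ge cnr^2$, and (10) gives $\operatorname{Var}w_m\ge c(r+r^2/n)$. Bounding the last factor $M_{\nu'}$ by $1$ gives the first part of (9). Bounding it by (10) gives
$$M_\lambda\le(C\sqrt n/r)^b(Cn/r)^{n-b-1},$$
which is the second part. ∎

**Lemma B.2.** *The sum in (6) is at most $2e^{-n/10}$.*

*Proof.* Call a pair $i<j$ *inner* if $a<i<j\le n-a$.

*The case $r\le n$.* Fix $h=j-i$. The ratios $(\lambda_i-\lambda_j)/h$ over inner pairs sum to at most $r$. There are at most $2a$ other pairs, and their ratios sum to at most $2aR/\max(h,2a)$. By concavity of the logarithm,
$$\begin{aligned}\log d_\lambda&\le nr+2a\sum_{h=1}^{n-1}\log\Big(1+\frac R{\max(h,2a)}\Big)\\&\le nr+2an\Big(1+\log\frac n{2a}\Big)\log\Big(1+\frac Rn\Big)\\&\le nr+\frac{n^2}{16}\log\Big(1+\frac Rn\Big).\end{aligned}$$

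Since $\log(1+cr)\ge(r/n)\log(1+cn)$, the first part of (9) gives $M_\lambda^{n/4}\le e^{-2nr}$ for large $n$. Use (7) for another factor $M_\lambda^{n/2}$. As $n-J\ge3n/4$, we obtain
$$d_\lambda^2M_\lambda^{n-J}\le(1+R/n)^{-n^2/8}.$$
The number of vectors $\lambda$ with sum zero and a given $R$ is at most $\binom{R+n-2}{n-2}\le(1+R/n)^{n(1+\log n)}$. So this case contributes at most
$$\sum_{R\ge1}(1+R/n)^{-n^2/9}\le e^{-n/10}.$$

*The case $r>n$.* Here $u\ge cr$. The numbers $\lambda_i-\lambda_j+j-i$ have mean at most $Cu$ over all pairs. They are at most $2r$ on the inner pairs, which make up more than half of all pairs. Use the bound $2r$ on half of the pairs, rounded up, and the arithmetic–geometric mean inequality on the rest. Since $\prod_{i<j}(j-i)\ge(cn)^{n(n-1)/2}$, this gives
$$d_\lambda^2\le(Cx)^{n(n-1)},\qquad x=\sqrt{ru}/n\le2q.$$

The geometric mean of (8) and the second part of (9) is $M_\lambda\le n^{-b/4}(C/x)^{n-1}$. There are at most $(3q)^n$ vectors $\lambda$ in the sum, so this case contributes at most
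$$C^{n^2}n^{-b(n-J)/4}(3q)^{(J+1)n}\le C^{n^2}n^{-n^2/2000+65\gamma n^2}\le e^{-n^2}.$$
Here we used $\log(3q)\le13\gamma n$ and $J+1\le5\log n$. Adding the two cases proves the lemma. ∎
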